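# Typical quantum channels generalise from coherent states at a cost set by the size of the environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous variable channels are usually characterised with coherent states and then used on non-classical states. Agreement on coherent states implies agreement on other inputs, but the error can grow exponentially with the photon number. We show that for typical channels the exponent is instead set by the size of the environment. Consider channels on $m$ modes, truncated at $M$ photons, with output dimension $q$ and Kraus rank $R$, and let $k_*$ be the least $k$ with $q\binom{k+m}{m}\ge R$. Take a Haar random channel, or a slightly randomised version of any given one. With high probability, its diamond norm distance from every other truncated channel is at most their distance on coherent states of $O(M)$ photons, multiplied by $e^{O(k_*)}$ and by a polynomial in the dimensions. When $R$ is at least a constant multiple of the input dimension, a factor $e^{\Omega(k_*)}$ is necessary for every channel of that rank. Learning a Haar random channel, to an accuracy depending only on $m$, then takes $e^{\Omega(k_*)}$ coherent probes of any energy. In particular, for fixed mode numbers with at least as many output as input modes, a random channel can be learned from polynomially many laser pulses if and only if its environment has no more modes than its output. The upper bounds follow from a criterion that can be checked on the learned channel alone. It also gives polynomial bounds for dephasing or one-mode loss preceded by a Haar random unitary, and for conditional displacement circuits of any depth with amplitudes in a fixed lattice.

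## I. Introduction

A laser is the most convenient probe of an optical process, and the response of a continuous variable (CV) channel to coherent states determines the channel completely [1–3]. The states that we eventually want to send through the channel, such as Fock states, cat states and bosonic codewords, are very different from these probes. Since measured responses are never exact, we need to know how much an error on the probes is magnified on the states of interest. This is a problem of out-of-distribution generalisation [4].

Pereira, Zhuang and Banchi [5] proved that such generalisation is always possible for one-mode channels. Their general bound has a prefactor $e^{O(M\log M)}$, where $M$ is a photon number cut-off. They left open how far it can be tightened, and whether it extends to several modes and to the diamond norm.

Two extreme cases are understood. Gaussian unitaries can be learned efficiently [6], and polynomially many coherent probes suffice for arbitrary one-mode unitaries and for some multimode families [7]. On the other hand, certain random displacement channels require exponentially many coherent probes [8–10]. These results do not say what to expect from a channel that is noisy, non-Gaussian and not designed to be difficult.

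In this work, we determine the cost of generalisation for typical channels, up to constants in the exponent and polynomial factors. The cost depends on the ratio of the dimension of the environment to that of the output. If this ratio is bounded, there is no exponential dependence on the photon number. If it is large, non-classical probes have an exponential advantage for almost all such channels. The bounds hold for any number of modes and allow idlers. Our probes have energies comparable to those of the test states, which is necessary for polynomial bounds even for the identity channel.

Section II states the results. Section III extends a bound on coherent states to superpositions of nearby coherent states, and Section IV extends it to general states. Section V explains the threshold for typical channels, and Section VI gives examples. Section VII compares our results with existing works, and Section VIII concludes. The remaining proofs are in the appendices.

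## II. Overview

Let $\mathcal H_n$ be the space of $m$-mode states with at most $n$ photons in total. It has projector $P_n$ and dimension $d_n=\binom{n+m}{m}$. We write $D_\gamma$ for displacements and $|\alpha\rangle$ for coherent states, with $\gamma,\alpha\in\mathbb C^m$. The trace, Hilbert–Schmidt and operator norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$. The letters $C$ and $c$ denote positive absolute constants, whose values may change between formulas.

An *operation* is a completely positive, trace non-increasing map. For a target $\Psi$ and a learned operation $\Phi$, put $\Delta=\Psi-\Phi$. The in-distribution error is

$$
\epsilon_0=\sup_{|\alpha|\le\tau}\big\|\Delta[|\alpha\rangle\langle\alpha|]\big\|_1 .
$$

The out-of-distribution error, $\|\Delta\|_{\diamond,n}$, is the supremum of $\|(\Delta\otimes\mathrm{id})[\rho]\|_1$ over states of $\mathcal H_n$ and an arbitrary idler. By truncating a purification, any input with average photon number $\bar n$ then has error at most $\|\Delta\|_{\diamond,n}+4\sqrt{\bar n/(n+1)}$.

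We relate the two errors in three stages.

1. Analytic continuation bounds $\Delta[|\alpha\rangle\langle\beta|]$ for $|\alpha-\beta|^2=O(k)$, at a cost of $e^{O(k)}$. This holds for all channels.
2. Complete positivity extends the bound to distant $\alpha$ and $\beta$ at polynomial cost, provided that every $k$-photon patch of phase space excites the whole environment.
3. For a typical channel, this happens as soon as the dimensions allow it.

### A. Main results: Out-of-distribution generalisation for typical channels

Fix a cut-off $M\ge1$ and write $d=d_M$. An *$M$-photon channel* has the form

$$
\Psi[\rho]=\mathrm{Tr}_{\mathbb C^R}\big[VP_M\rho P_MV^\dagger\big],
$$

where $V:\mathcal H_M\to\mathbb C^q\otimes\mathbb C^R$ is an isometry and $d/q\le R\le qd$. A run in which the cut-off is exceeded returns a failure flag, which accounts for the missing trace. Section IV B treats devices without such a flag. For $M$-photon channels, we abbreviate $\|\cdot\|_{\diamond,M}$ to $\|\cdot\|_\diamond$.

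Our first question is: *by what factor can the out-of-distribution error exceed the in-distribution error?* Fix any $\tau\in[6\sqrt M,\infty]$ and define

$$
\mathcal A(\Psi)=\sup_{\Phi\ne\Psi}\frac{\|\Psi-\Phi\|_\diamond}{\epsilon_0}.
$$

The supremum is over all $M$-photon channels with output space $\mathbb C^q$, of any Kraus rank. The answer involves

$$
k_*=\min\{k\ge0:\ q\,d_k\ge R\}.
$$

For one mode, $k_*=\lceil R/q\rceil-1$.

We call a distribution of isometries *$\Lambda$-smooth* if its density $f$ with respect to the Haar measure obeys $|\ln f(V)-\ln f(V')|\le\Lambda\|V-V'\|$. The Haar measure has $\Lambda=0$. The density proportional to $e^{-\Lambda\|V-V_0\|}$ describes a small random imperfection in an arbitrary design $V_0$. A polynomially large $\Lambda$ makes this imperfection inverse-polynomially small.

**Theorem 1.**

*(i) Let $V$ have a $\Lambda$-smooth distribution, and let $0<p<1$. With probability at least $1-p$,*

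$$
\mathcal A(\Psi)\le\big(dq(1+\Lambda)/p\big)^{C}\,e^{18k_*}.
$$

*(ii) If $R\ge2d$, every $M$-photon channel of Kraus rank exactly $R$ has $\mathcal A(\Psi)\ge\frac13\,2^{k_*/4}$.*

The same quantity governs the number of samples. A *coherent state learner* sends a coherent state into each use of the channel. It may choose the amplitudes randomly and adaptively, store the outputs, and measure them jointly.

**Theorem 2.**

*(i) Let $V$ have a $\Lambda$-smooth distribution, and let $0<p,\delta<1$. A non-adaptive coherent state learner, with $|\alpha|^2\le36M$, achieves $\|\Psi-\Phi\|_\diamond\le\delta$ with probability at least $1-p$, using*

$$
N\le\big(dq(1+\Lambda)/p\big)^{C}\,e^{36k_*}\,\delta^{-2}
$$

*samples. It finds $\Phi$ by semidefinite programming.*

*(ii) Let $V$ be Haar random, with $R\ge Cd$ and $k_*\ge C$. Any coherent state learner that achieves $\|\Psi-\Phi\|_\diamond\le c^m$ with probability at least $2/3$ uses $N\ge e^{ck_*}$ samples, whatever the energy of its probes.*

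Both probabilities include the choice of $V$. With non-classical probes, tomography of the Choi state always succeeds with $\mathrm{poly}(d,q)\,\delta^{-2}$ samples. Theorem 2 therefore locates the onset of superpolynomial quantum advantage. The statement is simplest when the output and the environment also consist of modes.

**Corollary 2.1.** *Fix $m_B\ge m$ and $0\le m_E\le m_B+m$. Let the output and the environment have $m_B$ and $m_E$ modes, each system truncated at $M$ photons, and let $V$ be Haar random. At a sufficiently small constant accuracy, the number of coherent probes needed to learn $\Psi$ is polynomial in $M$ if $m_E\le m_B$. If $m_E>m_B$, it is*

$$
\exp\Big[\Theta\big(M^{(m_E-m_B)/m}\big)\Big].
$$

Indeed, $k_*=0$ in the first case. In the second, $R/q=\Theta(M^{m_E-m_B})$, so $k_*=\Theta(M^{(m_E-m_B)/m})$ and $R/d\to\infty$.

We can also keep the noise fixed and randomise only the input basis. For an $M$-photon channel $\mathcal N$, let $E_1,\dots,E_R$ be a Hilbert–Schmidt orthonormal basis of the span of its Kraus operators, and define

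$$
\kappa(\mathcal N)=\Big\|\sum_rE_rE_r^\dagger\Big\|.
$$

**Theorem 3.** *Let $\mathcal N$ be any $M$-photon channel, and let $\Psi[\rho]=\mathcal N[U\rho U^\dagger]$, with $U$ a Haar random unitary on $\mathcal H_M$. With probability at least $1-p$,*

$$
\mathcal A(\Psi)\le(dq/p)^{C(1+\kappa(\mathcal N))}.
$$

*The learner of Theorem 2 succeeds with $(dq/p)^{C(1+\kappa(\mathcal N))}\delta^{-2}$ samples.*

### B. Main results: Out-of-distribution generalisation for a given channel

An experimenter has one device and may not know whether it is typical. The question then becomes: *can we tell from the learned channel that it generalises?* The following condition needs no cut-off.

Let $1\le k\le n$ and $0<\lambda\le1$. An operation is *$(k,\lambda)$-faithful up to $n$ photons* if every finite linear combination $K$ of its Kraus operators obeys

$$
\|KD_\gamma P_k\|_2^2\ge\lambda\,\big\|K|\beta\rangle\big\|^2
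\quad\text{for all }|\gamma|\le\sqrt n-\sqrt k,\ \ |\beta|\le\sqrt n. \tag{1}
$$

We call $D_\gamma\mathcal H_k$ a *patch*. Each $K$ corresponds to a state of the environment. Eq. (1) says that a state of the environment that is excited by some coherent input is also excited by every patch.

**Theorem 4.** *Let $\Psi$ and $\Phi$ be operations, at least one of which is $(k,\lambda)$-faithful up to $n$ photons. If $\tau\ge\sqrt n+5\sqrt k$, then*

$$
\|\Psi-\Phi\|_{\diamond,n}\le\Gamma\sqrt{2\epsilon_0},
\qquad
\Gamma=162\,n^{3/2}d_nd_k^2\,e^{9k}/\lambda .
$$

*If both are $M$-photon channels and $n=M$, then also $\|\Psi-\Phi\|_\diamond\le\Gamma^2\epsilon_0$.*

When the learned channel satisfies Eq. (1), the first bound holds with no assumption about the device.

## III. Out-of-distribution generalisation for nearby superpositions

For unit vectors $\psi,\psi'$ with at most $n$ photons, possibly entangled with idlers,

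$$
\big\|(\Delta\otimes\mathrm{id})[|\psi\rangle\langle\psi'|]\big\|_1\le\|\Delta\|_{\diamond,n}. \tag{2}
$$

To see this, use the input $(|\psi\rangle|0\rangle+|\psi'\rangle|1\rangle)/\sqrt2$ and keep the part of the output that is off-diagonal in the extra qubit. This does not increase the trace norm. The same argument shows that

$$
\epsilon_{\max}=\sup_{\alpha,\beta\in\mathbb C^m}\big\|\Delta[|\alpha\rangle\langle\beta|]\big\|_1
$$

satisfies $\epsilon_0\le\epsilon_{\max}\le2$. The next two lemmas are proved in Appendix A.

**Lemma 5.** *If $\frac12|\alpha+\beta|+\frac32|\alpha-\beta|\le\tau$, then*

$$
\big\|\Delta[|\alpha\rangle\langle\beta|]\big\|_1\le e^{|\alpha-\beta|^2}\sqrt{\epsilon_0\epsilon_{\max}}.
$$

**Lemma 6.** *Let $n\ge1$ and $\xi_n=3\sqrt n\,d_n$. Every vector $\psi$ of $\mathcal H_n$ and an idler can be written as $\psi=\int|\alpha\rangle\otimes\phi_\alpha\,d\mu(\alpha)$, where $\mu$ is a positive measure on $|\alpha|\le\sqrt n$ and*

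$$
\int\|\phi_\alpha\|\,d\mu(\alpha)\le\sqrt{\xi_n}\,\|\psi\|.
$$

Lemma 6 expands state vectors, whereas the P-representation used in Ref. [5] expands density operators. Its weight is only polynomial, and it gives

$$
\|\Delta\|_{\diamond,n}\le\xi_n\sup_{|\alpha|,|\beta|\le\sqrt n}\big\|\Delta[|\alpha\rangle\langle\beta|]\big\|_1. \tag{3}
$$

Any exponential cost therefore comes from coherences between distant coherent states.

## IV. Out-of-distribution generalisation for general states

### A. From nearby to distant coherences

**Lemma 7.** *Let $\Psi$ be $(k,\lambda)$-faithful up to $n$ photons, and let $\Phi$ be any operation. Suppose that $\|\Delta[|\alpha\rangle\langle\beta|]\|_1\le\epsilon_1$ whenever $|\alpha|,|\beta|\le\sqrt n$ and $|\alpha-\beta|\le3\sqrt k$. Then, for all $|\alpha|,|\beta|\le\sqrt n$,*

$$
\big\|\Delta[|\alpha\rangle\langle\beta|]\big\|_1\le54\,n\,d_k^2\,\epsilon_1/\lambda .
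$$

*Proof.* Let $K_r$ be the Kraus operators of $\Psi$. For a vector $\psi$ of the input and an idler, let $F(\psi)$ be the Hilbert–Schmidt operator whose $r$-th column is $(K_r\otimes1)\psi$. Then

$$
F(\psi)F(\psi')^\dagger=(\Psi\otimes\mathrm{id})[|\psi\rangle\langle\psi'|].
$$

Define $\tilde F$ in the same way for $\Phi$.

Fix $\alpha$ and $\beta$. Choose centres $\gamma_0,\dots,\gamma_\ell$ in the ball of radius $\sqrt n-\sqrt k$, so that consecutive points of $\alpha,\gamma_0,\dots,\gamma_\ell,\beta$ are at most $\sqrt k$ apart. This is possible with $\ell\le2\sqrt{n/k}-1$. To centre $i$ we attach the vector

$$
\Omega_i=\sum_{|j|\le k}D_{\gamma_i}|j\rangle\otimes|j\rangle,
$$

where $|j\rangle$ are Fock states and $|j|$ is the total photon number. We also attach $|\alpha\rangle$ to centre $0$ and $|\beta\rangle$ to centre $\ell$.

By Lemma 6, each attached vector has an expansion of weight at most $\sqrt{\xi_kd_k}$ in coherent states within $\sqrt k$ of its centre. For vectors attached to equal or adjacent centres, it follows that

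$$
\big\|\tilde F(\psi)\tilde F(\psi')^\dagger-F(\psi)F(\psi')^\dagger\big\|_1\le\xi_kd_k\epsilon_1. \tag{4}
$$

Eq. (1) says that $\|F(\Omega_i)x\|^2\ge\lambda\|F(\alpha)x\|^2$ for all $x$, and likewise for $\beta$. The map $F(\Omega_i)x\mapsto F(\alpha)x$ is therefore well defined and bounded, and so is its analogue for $\beta$. Hence there are operators $A_i,B_i$ of norm at most $\lambda^{-1/2}$ with

$$
A_iF(\Omega_i)=F(\alpha),\qquad B_iF(\Omega_i)=F(\beta).
$$

We now apply these operators to the other channel. Put

$$
a_i=A_i\tilde F(\Omega_i),\quad b_i=B_i\tilde F(\Omega_i),\quad a_{-1}=\tilde F(\alpha),\quad b_{\ell+1}=\tilde F(\beta).
$$

For $0\le i\le\ell$, put $u_i=a_{i-1}-a_i$ and $w_i=b_{i+1}-b_i$. If $\tilde F$ were replaced by $F$, every $u_i$ and $w_i$ would vanish. Expanding the products and using Eq. (4), with $\epsilon_2=\xi_kd_k\epsilon_1/\lambda$, we obtain

$$
\|u_i\|_2^2\le4\epsilon_2,\qquad \|w_i\|_2^2\le4\epsilon_2,\qquad\|a_iw_i^\dagger\|_1\le2\epsilon_2,
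$$

and $\|a_{-1}b_0^\dagger-\Psi[|\alpha\rangle\langle\beta|]\|_1\le\epsilon_2$. Finally,

$$
\Phi[|\alpha\rangle\langle\beta|]=a_{-1}b_{\ell+1}^\dagger
=a_{-1}b_0^\dagger+\sum_{i=0}^{\ell}a_iw_i^\dagger+\sum_{0\le j\le i\le\ell}u_jw_i^\dagger .
$$

By the Cauchy–Schwarz inequality, each term of the last sum has trace norm at most $4\epsilon_2$. The total error is at most

$$
\big[1+2(\ell+1)+2(\ell+1)(\ell+2)\big]\epsilon_2\le2(\ell+2)^2\epsilon_2\le18\,(n/k)\,\epsilon_2 .
$$

Substituting $\xi_k=3\sqrt k\,d_k$ proves the lemma. ∎

The operators $A_i$ and $B_i$ are never composed along the chain. This is why the error grows only quadratically with the length of the chain.

*Proof of Theorem 4.* The statement is symmetric, so assume that $\Psi$ is faithful. Lemma 5 gives the hypothesis of Lemma 7 with $\epsilon_1=e^{9k}\sqrt{\epsilon_0\epsilon_{\max}}$. By Eq. (3),

$$
\|\Delta\|_{\diamond,n}\le\Gamma\sqrt{\epsilon_0\epsilon_{\max}}.
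$$

The first claim follows from $\epsilon_{\max}\le2$. For $M$-photon channels, Eq. (2) gives $\epsilon_{\max}\le\|\Delta\|_\diamond$, and the second claim follows by squaring. ∎

### B. Channels that are not exactly truncated or not exactly faithful

Let $\Psi$ and $\Phi$ be channels on the whole Fock space. Suppose that the truncation $\Psi[P_M\cdot P_M]$ is $(k,\lambda)$-faithful up to $M$ photons, as we show in Appendix B for the random channels of Theorems 1 and 3. Take $n\ge k$ with $\tau=\sqrt n+5\sqrt k\le\sqrt M$. The Chernoff bound for the Poisson distribution gives

$$
\|(1-P_M)|\alpha\rangle\|\le e^{-(\sqrt M-\tau)^2/2}\qquad\text{for }|\alpha|\le\tau.
$$

Truncating both channels changes $\epsilon_0$ by at most four times this amount. Therefore

$$
\|\Psi-\Phi\|_{\diamond,n}\le\Gamma\sqrt{2\epsilon_0+8e^{-(\sqrt M-\tau)^2/2}},
$$

however the channels act above the cut-off.

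Suppose instead that $\Psi$ is within diamond norm $\delta'$ of a faithful operation $\Psi'$. Applying Lemma 5 to $\Psi-\Phi$ and Lemma 7 to $\Psi'-\Phi$ gives

$$
\|\Psi-\Phi\|_{\diamond,n}\le\Gamma\sqrt{2\epsilon_0}+(1+\Gamma e^{-9k})\,\delta'.
$$

Sufficiently weak additional Kraus operators are therefore harmless.

## V. Out-of-distribution generalisation for typical channels

For an $M$-photon channel, $F(\Omega_i)$ is a matrix with $qd_k$ rows and $R$ columns. Faithfulness follows if it has full column rank and is well conditioned. Full column rank is impossible for $k<k_*$. In Appendix B, we show that $k=k_*+2$ already gives an inverse-polynomial $\lambda$ for any smooth distribution. The two extra photons let us treat all patches simultaneously. This proves Theorem 1(i).

Well below $k_*$, a neighbourhood of the vacuum occupies only a small part of the environment. We can then move the environment states of the lowest Fock levels within the unused part. This changes their coherences with distant levels but preserves all nearby coherences, so coherent probes barely notice. Appendix C uses an infinitesimal motion of this kind to prove Theorem 1(ii). It uses a finite motion, which preserves the Haar measure, to prove Theorem 2(ii).

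The learner of Theorem 2(i) performs state tomography on the outputs of at most $d^2$ fixed probes, and returns any channel that fits the data. It does not impose a rank constraint. Details are in Appendix D.

## VI. Examples: Out-of-distribution generalisation at polynomial cost

### A. Dephasing and loss after a random unitary

The operator $\sum_rE_rE_r^\dagger$ is the partial trace, over the input, of the projector onto the support of the Choi state. Thus $\log\kappa$ is the conditional Hartley entropy of that state [11], which is a one-shot counterpart of minus the coherent information.

If all Kraus operators are diagonal in the Fock basis, we can complete the $E_r$ to an orthonormal basis of the diagonal matrices, which shows that $\kappa\le1$. This covers phase noise with any distribution, on any number of modes. For one-mode pure loss with transmissivity $\eta$, Appendix E shows that

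$$
\kappa\le8+2/\eta \tag{5}
$$

for every $M$. In both cases, Theorem 3 gives a polynomial sample complexity at any fixed noise strength.

Taking the trace shows that $\kappa\ge R/q$, with equality when $\sum_rE_rE_r^\dagger$ is proportional to the identity. For such one-mode channels with $R\ge2d$, Theorem 1(ii) shows that the exponential dependence on $\kappa$ is necessary.

### B. Conditional displacement circuits

Oscillators are often controlled through displacements conditioned on ancilla qubits [12]. Suppose that this is the only interaction and that all amplitudes belong to a lattice $\mathcal L\subset\mathbb C^m$. The ancillas may undergo arbitrary gates, noise, measurements and feed-forward before being discarded. Every Kraus operator is then a finite linear combination of the $D_\mu$ with $\mu\in\mathcal L$.

**Corollary 4.1.** *For each lattice $\mathcal L$, there are constants $k$ and $C_{\mathcal L}$ such that, for any channel $\Psi$ with Kraus operators of this form and any channel $\Phi$,*

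$$
\|\Psi-\Phi\|_{\diamond,n}\le C_{\mathcal L}\,n^{m+3/2}\sqrt{\epsilon_0}
\qquad\text{whenever }n\ge k\text{ and }\tau\ge\sqrt n+5\sqrt k .
$$

The proof is in Appendix F. No randomness is involved, and the constants do not depend on the depth or the Kraus rank.

### C. Necessity of the assumptions

A small environment is not sufficient in the worst case. On one mode, consider the two channels with Kraus operators

$$
K_1^\pm=|0\rangle\langle0|\pm|M\rangle\langle M|,\qquad K_2=P_M-|0\rangle\langle0|-|M\rangle\langle M|.
$$

The input $(|0\rangle+|M\rangle)/\sqrt2$ distinguishes them perfectly. On a coherent state, their outputs differ by $4|\langle0|\alpha\rangle\langle M|\alpha\rangle|\le4\cdot2^{-M/2}$. Here $k_*=0$ and $\kappa\le1$, so the randomness in Theorems 1(i) and 3 cannot be removed.

The probes must also reach the test energy. Compare the identity with the unitary that flips the sign of the $n$-photon sector. Then $\|\Delta\|_{\diamond,n}=2$, whilst $\epsilon_0\le4e^{-(\sqrt n-\tau)^2/2}$ for $\tau\le\sqrt n$.

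## VII. Process tomography and channel discrimination interpretations, and comparison with existing works

In process tomography, $\mathcal A(\Psi)$ is the condition number of the reconstruction at $\Psi$. The original coherent state methods invert a linear map [1, 2], whilst maximum likelihood reconstruction also imposes complete positivity [3]. The first example of Section VI C shows that the linear inverse has exponentially large norm. Theorem 1 shows that, for typical channels with a small environment, complete positivity removes this instability.

In channel discrimination, $\mathcal A(\Psi)$ is the largest factor by which non-classical or entangled probes can improve the single-shot bias in distinguishing $\Psi$ from another $M$-photon channel. Ref. [5] asked for bounds of this kind that allow idlers. Its own bounds apply to all one-mode channels and to arbitrarily weak probes, and Section VI C shows that a polynomial bound is impossible in that generality. The lower bounds of Refs. [8–10] concern displacement channels with specially chosen distributions, whereas Theorem 2(ii) concerns Haar random channels. The efficient learners of Refs. [6, 7] assume unitarity. Those for structured families are polynomial in the number of modes, whilst our bounds are polynomial in the dimensions, as is natural for unstructured channels.

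Several ideas in the proofs have earlier sources. Overlapping blocks of full rank are known to determine a positive semidefinite matrix. This was used by Bishop and Yu for matrix completion [13], and by Baldwin, Deutsch and Kalev for state tomography [14]. Lemma 7 is a quantitative form of that principle. The connection between stable reconstruction and connectivity in phase space appears in Gabor phase retrieval [15]. Recovery guarantees for channels of low Kraus rank were proved in Ref. [16], for probes drawn from 4-designs or similar ensembles rather than coherent states. Smooth distributions follow the idea of smoothed analysis [17]. The reflections in Appendix C are the standard way to construct two frameworks with the same edge lengths [18].

## VIII. Conclusion

For a typical channel with a photon number cut-off, generalisation from sufficiently bright coherent states to arbitrary inputs costs $e^{O(k_*)}$, up to polynomial factors. This is optimal, up to the constant in the exponent, once the Kraus rank is a constant multiple of the input dimension. Laser light is therefore an efficient probe of a typical process whose environment is no larger than its output, and an inefficient one when the environment is much larger. For an individual device, a sufficient condition can be checked on the fitted model.

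We have not determined the constant in the exponent, and we have made no attempt to optimise the polynomials. Our lower bound on the number of samples is proved only for the Haar measure, although the lower bound on $\mathcal A$ holds for every channel of the given rank. It would also be useful to know whether a fixed interaction, such as a driven Kerr medium, can replace the random unitary in Theorem 3.

## Appendix A: Nearby coherences and coherent state expansions

*Proof of Lemma 5.* Put $z=(\alpha+\beta)/2$ and $w=(\alpha-\beta)/2$. For $t\in\mathbb C$, let $\alpha_t=z-itw$, $\beta_t=z-i\bar tw$ and

$$
A(t)=\frac{|\alpha_t\rangle\langle\beta_t|}{\langle\beta_t|\alpha_t\rangle}.
$$

The normalisations of the coherent states cancel, so $A$ is entire. Also $\|A(t)\|_1=e^{2|w|^2(\mathrm{Im}\,t)^2}$.

For $\|O\|\le1$, consider $h(t)=e^{6i|w|^2t}\,\mathrm{Tr}(O\Delta[A(t)])$ on the upper half of the disc $|t|\le3$. On the diameter, $A(t)$ is a coherent state of amplitude at most $\tau$, so $|h|\le\epsilon_0$. On the arc, $|h|\le\epsilon_{\max}$, because $2(\mathrm{Im}\,t)^2\le6\,\mathrm{Im}\,t$.

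The two-constants theorem [19] gives $|h(i)|\le\epsilon_0^{\omega}\epsilon_{\max}^{1-\omega}$, where $\omega=\frac4\pi\arctan3-1>\frac12$ is the harmonic measure of the diameter at $i$. Hence $|h(i)|\le\sqrt{\epsilon_0\epsilon_{\max}}$. Since $\alpha_i=\alpha$, $\beta_i=\beta$ and $|\langle\beta|\alpha\rangle|=e^{-2|w|^2}$,

$$
\big|\mathrm{Tr}(O\Delta[|\alpha\rangle\langle\beta|])\big|\le e^{4|w|^2}\sqrt{\epsilon_0\epsilon_{\max}}.
$$

Maximising over $O$ proves the lemma. ∎

*Proof of Lemma 6.* Let $\psi_l$ be the $l$-photon component of $\psi$, let $s_l$ be the dimension of that sector, and let $\mu_l$ be the uniform probability measure on $|\alpha|^2=l$. The operator $\int|\alpha\rangle\langle\alpha|\,d\mu_l$ commutes with all passive unitaries. By Schur's lemma, it acts on the $l$-photon sector as the scalar $p_l/s_l$, where

$$
p_l=e^{-l}l^l/l!\ge1/(3\sqrt n)\qquad(0\le l\le n).
$$

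Therefore

$$
\psi_l=\frac{s_l}{p_l}\int|\alpha\rangle\otimes\langle\alpha|\psi_l\rangle\,d\mu_l,
\qquad
\int\|\langle\alpha|\psi_l\rangle\|^2d\mu_l=\frac{p_l}{s_l}\|\psi_l\|^2 .
$$

Two applications of the Cauchy–Schwarz inequality bound the total weight by $\sum_l\sqrt{s_l/p_l}\,\|\psi_l\|\le\sqrt{\xi_n}\|\psi\|$. ∎

## Appendix B: Faithfulness of random channels

Throughout this appendix, "faithful" means faithful up to $M$ photons. Every $M$-photon channel is $(M,1)$-faithful, since only $\gamma=0$ occurs in Eq. (1) and $K=KP_M$.

### 1. From one patch to all patches

Let $1\le k\le M$ and $|\gamma|\le\sqrt M-\sqrt k$, and let $\Pi_\gamma$ be the projector onto the range of $P_MD_\gamma P_k$. For a unit vector $\psi\in\mathcal H_k$, the average photon number of $D_\gamma\psi$ is at most $(|\gamma|+\sqrt k)^2\le M$. Markov's inequality gives $\|P_MD_\gamma\psi\|^2\ge1/(M+1)\ge1/d$. Hence $\Pi_\gamma$ has rank $d_k$, and

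$$
\|KD_\gamma P_k\|_2\ge\|K\Pi_\gamma\|_2/\sqrt d\qquad\text{whenever }K=KP_M. \tag{B1}
$$

**Lemma 8.** *Consider a random $M$-photon channel. Let $\mathcal K$ be a set of contractions $K=KP_M$, depending on the channel, whose multiples include every combination of its Kraus operators. Suppose that $0<u\le1$ and that, for each fixed $\gamma$ as above,*

$$
\Pr\Big[\inf_{K\in\mathcal K}\|K\Pi_\gamma\|_2\le u\Big]\le p'.
$$

*Then the channel is $(k,u^2/(4d))$-faithful, except with probability at most $(9d^2/u)^{2m}p'$.*

*Proof.* We have $\|(D_z-1)P_k\|_2\le2|z|\sqrt{(k+1)d_k}\le2d|z|$. Thus $\gamma\mapsto\|KD_\gamma P_k\|_2$ is $2d$-Lipschitz for each $K\in\mathcal K$. The ball of centres has a net of mesh $u/(4d^{3/2})$ with at most $(9d^2/u)^{2m}$ points. Take a union bound over this net and use Eq. (B1). Outside the exceptional event, $\|KD_\gamma P_k\|_2\ge u/(2\sqrt d)$ for all $\gamma$ and all $K\in\mathcal K$, whilst $\|K|\beta\rangle\|\le1$. ∎

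### 2. Smooth distributions

Write $V=\sum_rK_r\otimes|r\rangle$ and $K_x=\sum_rx_rK_r$. For a unit vector $x$, $K_x$ is a contraction. For an injective matrix $Y$, write $\mathrm{pol}(Y)=Y(Y^\dagger Y)^{-1/2}$.

**Lemma 9.** *Let $\Pi$ be a fixed projector of rank $t$ on $\mathcal H_M$, with $s=qt-R+1\ge1$. Put $\sigma(V)=\min_{\|x\|=1}\|K_x\Pi\|_2$. For a $\Lambda$-smooth distribution and all $u>0$,*

$$
\Pr[\sigma(V)\le u]\le(Qu)^{2s},\qquad Q=30(1+\Lambda)R\sqrt{2qRt}.
$$

*Proof.* We first construct a small random perturbation that preserves the Haar measure. Split $V=(V_1,V_2)$ according to $\Pi$ and its complement. Let $G$ be an independent $qR\times t$ matrix of independent standard complex Gaussians. The event $\mathcal E=\{\|G\|_2^2\le2qRt\}$ has probability at least $1/2$. Put $h=1/(6(1+\Lambda))$ and $\zeta=h/\sqrt{2qRt}$. On $\mathcal E$, define an isometry $V'=(V_1',V_2')$ by

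$$
Y=V_1+\zeta G,\qquad V_1'=\mathrm{pol}(Y),\qquad V_2'=\mathrm{pol}\big((1-V_1'V_1'^\dagger)V_2\big).
$$

If a matrix is within $a<1$ of an isometry, its polar factor is within $2a$ of that isometry. Hence $\|V_1'-V_1\|\le2h$, so $\|V_1'^\dagger V_2\|\le2h$ and $\|V_2'-V_2\|\le4h$. It follows that $\|V'-V\|\le6h$ and $f(V')\le e\,f(V)$.

The construction commutes with multiplying both $V$ and $G$ on the left by a unitary, and $\mathcal E$ is invariant under this operation. So if $V$ is Haar random, then $V'$ is Haar random conditionally on $\mathcal E$. Therefore

$$
\Pr_f[\sigma\le u]=\mathbb E_{\mathrm{Haar}}\big[f(V')\mathbf 1_{\sigma(V')\le u}\,\big|\,\mathcal E\big]
\le2e\,\sup_V\Pr_G\big[\mathcal E,\ \sigma(V')\le u\big].
$$

Now fix $V$. Rearrange $Y$ into a $qt\times R$ matrix $\hat Y$, with one column for each basis state of the environment. On $\mathcal E$, we have $Y=V_1'(Y^\dagger Y)^{1/2}$ and $\|Y\|\le2$. Thus $\sigma(V')\le u$ implies that $\|\hat Yx\|\le2u$ for some unit vector $x$. Considering the largest entry of $x$, some column of $\hat Y$ lies within $2u\sqrt R$ of the span of the others.

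Condition on those other columns, and project the remaining one onto an $s$-dimensional subspace orthogonal to them. The projection is a shifted Gaussian, with density at most $(\pi\zeta^2)^{-s}$. It has norm at most $2u\sqrt R$ with probability at most $(2u\sqrt R/\zeta)^{2s}$. Summing over the columns,

$$
\Pr_f[\sigma\le u]\le2eR\,(2u\sqrt R/\zeta)^{2s}\le(5Ru/\zeta)^{2s}=(Qu)^{2s}.\qquad∎
$$

*Proof of Theorem 1(i).* If $k_*+2\ge M$, use $(M,1)$-faithfulness. Otherwise take $k=k_*+2$. Since $d_{l+1}-d_l\ge m$ for every $l$, we have $s=qd_k-R+1\ge2m$. Put $u=p/(9d^2Q^2)$. By Lemmas 8 and 9, the channel is $(k,u^2/(4d))$-faithful except with probability at most

$$
(9d^2/u)^{2m}(Qu)^{4m}=p^{2m}\le p.
$$

In either case, Theorem 4 gives $\mathcal A\le\Gamma^2$. This is the stated bound, because $M\le d$, $d_k\le d$ and $R\le qd$. ∎

### 3. Fixed noise after a random unitary

*Proof of Theorem 3.* For a standard complex Gaussian vector $g\in\mathcal H_M$, let $X(g)$ be the positive $R\times R$ matrix with entries $g^\dagger E_r^\dagger E_{r'}g$. Orthonormality gives $\mathbb EX=1$. By Wick's formula,

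$$
(\mathbb EX^2)_{rr'}=\delta_{rr'}+\mathrm{Tr}\Big[E_r^\dagger\Big(\sum_lE_lE_l^\dagger\Big)E_{r'}\Big],
$$

so $\mathbb EX^2\le1+\kappa$. Put $\theta=1/(1+\kappa)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we find $\mathbb Ee^{-\theta X}\le1-\theta/2$.

Let $G$ have $t=d_k$ independent Gaussian columns $g_i$. Following Ahlswede and Winter [20], Markov's inequality and the Golden–Thompson inequality give

$$
\Pr\Big[\lambda_{\min}\Big(\sum_iX(g_i)\Big)\le t/4\Big]
\le R\,e^{\theta t/4}\,\|\mathbb Ee^{-\theta X}\|^t\le R\,e^{-\theta t/4}.
$$

A scalar Chernoff bound gives $\|G\|_2^2\le2dt$, except with probability at most $e^{-dt/4}$. Outside these two events, every unit vector $x$ satisfies

$$
\Big\|\sum_rx_rE_r\,\mathrm{pol}(G)\Big\|_2^2>\frac{t/4}{2dt}=\frac1{8d}.
$$

The restriction of $U$ to the range of $\Pi_\gamma$ has the same distribution as $\mathrm{pol}(G)$. We can therefore apply Lemma 8 to the contractions $\sum_rx_rE_rU$, with $u=(8d)^{-1/2}$ and $p'=(R+1)e^{-\theta d_k/4}$.

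Since $d_k\ge mk$, the total failure probability is at most $p$ for $k=\lceil C(1+\kappa)\ln(dq/p)\rceil$. The channel is then $(k,1/(32d^2))$-faithful. If this $k$ exceeds $M$, use $(M,1)$-faithfulness instead. Theorem 4 gives the bound on $\mathcal A$, and Appendix D gives the number of samples. ∎

## Appendix C: Lower bounds

For a Fock state $|j\rangle\in\mathcal H_M$, let $v_j=F(|j\rangle)$, a $q\times R$ matrix. Then $\Psi[|i\rangle\langle j|]=v_iv_j^\dagger$, and $V$ is an isometry exactly when $\mathrm{Tr}\,v_iv_j^\dagger=\delta_{ij}$. Since $qd_{k_*-1}<R$ and $d_L=\prod_{i=1}^m(L+i)/i$,

$$
qd_L<\frac{L+1}{k_*}\,R\qquad\text{for }0\le L<k_*. \tag{C1}
$$

We also use the generating function $\langle\alpha|z^{\hat n}|\alpha\rangle=e^{(z-1)|\alpha|^2}$ of the total photon number $\hat n$.

### 1. Proof of Theorem 1(ii)

Since $\mathcal A\ge1$, we may assume $k_*\ge2$. Put $L=\lfloor k_*/2\rfloor-1$, so that $qd_L<R/2$. Consider the following linear conditions on a $q\times R$ matrix $w$:

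$$
wv_j^\dagger=0\ \text{ for }|j|\le L,\qquad \mathrm{Tr}\,wv_j^\dagger=0\ \text{ for all }j.
$$

There are at most $q^2d_L+d<qR$ of them, so there is a solution with $\|w\|_2=1$. Replacing $v_0$ by $v_0\cos t+w\sin t$ defines a curve of $M$-photon channels through $\Psi$. Let $\dot\Psi$ be its derivative at $t=0$.

The only Fock matrix elements on which $\dot\Psi$ can be non-zero are $\dot\Psi[|0\rangle\langle j|]=wv_j^\dagger$ with $|j|>L$, and their adjoints. At least one is non-zero, because Kraus rank $R$ means that the rows of the $v_j$ span $\mathbb C^R$.

Markov's inequality for $2^{\hat n}$ gives $\|(1-P_L)|\alpha\rangle\|^2\le2^{-L-1}e^{|\alpha|^2}$. By Eq. (2), for every $\alpha$,

$$
\|\dot\Psi[|\alpha\rangle\langle\alpha|]\|_1
\le2\,|\langle0|\alpha\rangle|\,\|(1-P_L)|\alpha\rangle\|\,\|\dot\Psi\|_\diamond
\le2^{(1-L)/2}\|\dot\Psi\|_\diamond .
$$

Letting $t\to0$ gives $\mathcal A\ge2^{(L-1)/2}\ge\frac13\,2^{k_*/4}$. ∎

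### 2. Proof of Theorem 2(ii)

We construct a second Haar random channel, $\Psi'$, which is far from $\Psi$ but almost identical to it on coherent states.

*Norm bounds.* We use a standard fact about Gaussian matrices [21]. For an $a\times b$ standard complex Gaussian matrix with $a\ge b$, all singular values lie within $C\sqrt b$ of $\sqrt a$ with probability at least $0.99$.

The restriction of $V$ to $t$ fixed Fock states is distributed as $\mathrm{pol}(G)$, with $G$ of size $qR\times t$. Stack the corresponding $v_j$ into a $qt\times R$ matrix. Its norm is at most $\|\hat G\|/\sigma_{\min}(G)$, where $\hat G$ is the rearrangement used in Lemma 9. Since $qR\ge Cd$, there is an absolute constant $C_1\ge1$ such that, with probability at least $0.98$, the squared norm of the stack is at most

$$
C_1\max(qt,R)/(qR). \tag{C2}
$$

Take the constant in the theorem large enough that $R\ge8C_1d$ and $k_*\ge40C_1$. Put $J=\lfloor k_*/(40C_1)\rfloor$. By Eq. (C1),

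$$
qd_{4J}\le R/(8C_1),\qquad d_{4J}\le d/8 .
$$

Let $F_{\rm in}$ be the stack of the $v_j$ with $|j|\le J$, and let $F_{\rm far}$ be the stack with $|j|>4J$. By Eq. (C2), with probability at least $0.96$,

$$
\|F_{\rm in}\|^2\le C_1/q,\qquad\|F_{\rm far}\|^2\le C_1d/R. \tag{C3}
$$

*One reflection.* Consider row $b$ of $v_j$, where $|j|\le J$. Let $\mathcal S\subset\mathbb C^R$ be the span of:

- (a) all rows of the $v_i$ with $i\ne j$ and $|i|\le4J$;
- (b) row $b$ of every $v_i$ with $i\ne j$;
- (c) the other rows of $v_j$.

Then $\dim\mathcal S\le qd_{4J}+d\le R/(4C_1)$. Let $y$ be the component of our row orthogonal to $\mathcal S$, and replace $y$ by $-y$. By (b), the result is still an isometry. By (a) and (c), every product $v_iv_{i'}^\dagger$ with $|i|,|i'|\le4J$ is unchanged.

This reflection preserves the Haar measure. To see this, condition on the $v_i$ with $i\ne j$. Then $v_j=g/\|g\|_2$, where $g$ is a standard Gaussian in their orthogonal complement. That complement contains the subspace of matrices whose only non-zero row is row $b$, with this row orthogonal to (a) and (b).

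Split $g=g_1+g_2$ into independent components, with $g_1$ in that subspace and $g_2$ orthogonal to it. The space $\mathcal S$ is determined by $g_2$, and row $b$ of $g_2$ lies in $\mathcal S$. Hence $y=g_\perp/\|g\|_2$, where, given all the other components, $g_\perp$ is a standard Gaussian in $\mathcal S^\perp$. Changing its sign preserves both the distribution and the norm of $g$.

*The second channel.* Apply this reflection once to each row of $F_{\rm in}$, in a fixed order, recomputing $\mathcal S$ each time. The resulting channel $\Psi'$ is Haar random. The map $\Delta=\Psi-\Psi'$ vanishes except on coherences between levels $|i|\le J$ and levels $|j|>4J$.

Markov's inequality for $2^{-\hat n}$ and $(3/2)^{\hat n}$ gives

$$
\|P_J|\alpha\rangle\|^2\,\|(1-P_{4J})|\alpha\rangle\|^2
\le2^Je^{-|\alpha|^2/2}\,(2/3)^{4J}e^{|\alpha|^2/2}\le2^{-J}.
$$

Therefore $\epsilon_0\le4\cdot2^{-J/2}$ for every $V$, even with $\tau=\infty$.

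*Distance between the channels.* The matrix $F_{\rm far}$ never changes, and it is fixed by the conditioning at each step. Suppose that it satisfies Eq. (C3). The quadratic form $z\mapsto\|zF_{\rm far}^\dagger\|^2$ on $\mathcal S^\perp$ then has eigenvalues at most $C_1d/R$, and trace at least

$$
d-d_{4J}-(\dim\mathcal S)\,C_1d/R\ge d/2 .
$$

By a Chernoff bound, a positive Gaussian quadratic form with trace $T$ and eigenvalues at most $\nu$ falls below $T/2$ with probability at most $e^{-T/(8\nu)}$. Also, $\|g\|_2^2\le2qR$ except with probability at most $e^{-qR/4}$. So, at each step,

$$
\|yF_{\rm far}^\dagger\|^2\ge d/(8qR)
$$

except with probability at most $2e^{-cR}$. There are $qd_J\le R$ steps, and $R$ exceeds a large constant. Hence these inequalities and Eq. (C3) hold together with probability at least $0.9$.

Let $Z=(F_{\rm in}-F_{\rm in}')F_{\rm far}^\dagger$. Its rows are the vectors $2yF_{\rm far}^\dagger$, so $\|Z\|_2^2\ge d_Jd/(2R)$. The matrices $F_{\rm in}$ and $F_{\rm in}'$ have the same Gram matrix of rows, so $\|Z\|\le2C_1\sqrt{d/(qR)}$. Apply Eq. (2) to maximally entangled vectors on the two sets of levels, and use $\|Z\|_1\ge\|Z\|_2^2/\|Z\|$. This gives

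$$
\|\Delta\|_\diamond\ge\frac{\|Z\|_1}{\sqrt{d_Jd}}\ge\frac1{4C_1}\sqrt{\frac{qd_J}{R}} .
$$

Since $qd_J/R\ge d_J/d_{k_*}\ge(J/k_*)^m\ge(80C_1)^{-m}$, the distance exceeds $2c^m$ for a suitable absolute constant $c$.

*Number of samples.* Replace the $N$ uses of $\Psi$ by $\Psi'$, one at a time. Conditional on the chosen amplitude, each probe is a coherent state uncorrelated with the learner's memory. The two distributions of the learner's answer therefore differ in total variation by at most $N\epsilon_0/2$.

When the channels are more than $2c^m$ apart, no answer is correct for both. Averaging the sum of the two success probabilities gives

$$
4/3\le1.1+N\epsilon_0/2 .
$$

Thus $N\ge2^{J/2}/9$, which is at least $e^{ck_*}$ when $k_*\ge C$. ∎

## Appendix D: The learner

Set $\tau=6\sqrt M$. The operators $P_M|\alpha\rangle\langle\alpha|P_M$ with $|\alpha|\le\tau$ form a compact set, whose real span has dimension at most $d^2$. Choose from this set a basis of maximal volume, and use the corresponding coherent states as probes. By Cramer's rule, every element of the set is a combination of this basis with coefficients in $[-1,1]$.

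Including the flag, each output has dimension $q+1$. By estimating its matrix entries, we can learn all of the outputs to trace norm error $\epsilon'$, with failure probability $p/2$, from $\mathrm{poly}(d,q)\ln(2/p)/\epsilon'^2$ samples.

Return any $M$-photon channel $\Phi$ whose outputs are within $\epsilon'$ of these estimates. This is a semidefinite feasibility problem for the Choi matrix, and $\Psi$ is a solution. Every solution has $\epsilon_0\le2d^2\epsilon'$, so

$$
\|\Psi-\Phi\|_\diamond\le2d^2\epsilon'\mathcal A(\Psi).
$$

Let $\mathcal A_0$ be the bound from Theorem 1(i) or Theorem 3, with failure probability $p/2$. Taking $\epsilon'=\delta/(2d^2\mathcal A_0)$ proves Theorem 2(i) and the last claim of Theorem 3. ∎

## Appendix E: Application to pure loss

Let $0<\eta<1$ and $w_{jl}=\binom{j+l}{l}\eta^j(1-\eta)^l$. The Kraus operators $K_l=\sum_{j\le M-l}\sqrt{w_{jl}}\,|j\rangle\langle j+l|$ are orthogonal, so

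$$
\kappa=\max_j\sum_{l=0}^{M-j}\frac{w_{jl}}{Z_l},\qquad Z_l=\sum_{i=0}^{M-l}w_{il}.
$$

Fix $j$, label the terms by $T=M-l$, and put $A=\eta M$.

The quantity $(1-\eta)Z_l$ is the probability that more than $l$ out of $M+1$ photons are lost. A binomial variable reaches the integer part of its mean with probability at least $1/2$. Hence $Z_l\ge1/2$ for $T\ge\eta(M+1)$. Since $\sum_{l\ge0}w_{jl}=1/\eta$, these terms contribute at most $2/\eta$. At most one term has $A<T<\eta(M+1)$, and it contributes at most $1$.

The remaining terms have $j\le T\le A$. For $1\le i\le T$,

$$
\frac iA\le\frac{w_{i-1,l}}{w_{il}}=\frac{i}{\eta(i+l)}\le\frac TA\le1 .
$$

Put $h=(A-j)/2$ and $y=h/A$. There are at most $h+1$ terms with $T\ge j+h$. By monotonicity in $i$, each is at most $1/(T-j+1)$, so together they contribute at most $1$.

For $T<j+h$, we have $w_{jl}/w_{Tl}\le(1-y)^{T-j}$. If $y\ge1/6$, these terms sum to at most $6$. If $y<1/6$, all ratios with $i>j-h$ are at least $1-3y\ge(1-y)^4$. Then

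$$
\frac{Z_l}{w_{Tl}}\ge\sum_{0\le s<h}(1-y)^{4s}\ge\frac14\sum_{0\le s<h}(1-y)^s,
$$

so the terms sum to at most $4$. Adding the contributions proves Eq. (5). ∎

## Appendix F: Application to conditional displacement circuits

Let $\vartheta=\sup_z\sum_{\mu\in\mathcal L}e^{-|\mu-z|^2/2}$, which is finite. Take $K=\sum_\mu x_\mu D_\mu$. Bounding the row sums of the Gram matrix of the vectors $D_\mu|\beta\rangle$ gives $\|K|\beta\rangle\|^2\le\vartheta\|x\|^2$. For any operator $0\le\omega\le P_k$, diagonal dominance similarly gives

$$
\|KD_\gamma P_k\|_2^2\ge\mathrm{Tr}\big[\omega D_\gamma^\dagger K^\dagger KD_\gamma\big]
\ge\Big(\mathrm{Tr}\,\omega-\sum_{\mu\ne0}|\mathrm{Tr}\,\omega D_\mu|\Big)\|x\|^2. \tag{F1}
$$

A thermal state $\rho$ with $\nu$ photons per mode has $\mathrm{Tr}\,\rho D_\mu=e^{-(\nu+1/2)|\mu|^2}$. Choose $\nu$ so that the sum of these numbers over $\mu\ne0$ is at most $1/4$, and put $\omega=P_k\rho P_k$.

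By Lemma 6, a Fock state with $l\ge1$ photons has $\sum_\mu|\langle j|D_\mu|j\rangle|\le\xi_l\vartheta$. Therefore

$$
\sum_\mu\big|\mathrm{Tr}[(\rho-\omega)D_\mu]\big|\le\vartheta\sum_{l>k}\xi_l\Pr_\rho[\hat n=l].
$$

The weights $\xi_l$ grow polynomially and the thermal probabilities decay exponentially. This sum is therefore at most $1/4$ for some $k$ depending only on $\mathcal L$, and the bracket in Eq. (F1) is then at least $1/2$. The channel is $(k,1/(2\vartheta))$-faithful up to any $n\ge k$, so Theorem 4 gives Corollary 4.1. ∎

## References

[1] M. Lobino et al., Complete characterization of quantum-optical processes, Science **322**, 563 (2008).

[2] S. Rahimi-Keshari et al., Quantum process tomography with coherent states, New J. Phys. **13**, 013006 (2011).

[3] A. Anis and A. I. Lvovsky, Maximum-likelihood coherent-state quantum process tomography, New J. Phys. **14**, 105021 (2012).

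[4] M. C. Caro et al., Out-of-distribution generalization for learning quantum dynamics, Nat. Commun. **14**, 3751 (2023).

[5] J. L. Pereira, Q. Zhuang and L. Banchi, Out-of-distribution generalisation for learning quantum channels with low-energy coherent states, arXiv:2502.04454.

[6] M. Fanizza, V. Iyer, J. Lee, A. A. Mele and F. A. Mele, Efficient learning of bosonic Gaussian unitaries, arXiv:2510.05531.

[7] X. Zhao and Q. Zhuang, Efficient learning of bosonic unitaries beyond the Gaussian class, arXiv:2607.27534.

[8] C. Oh et al., Entanglement-enabled advantage for learning a bosonic random displacement channel, Phys. Rev. Lett. **133**, 230604 (2024).

[9] J. Cotler, D. L. Danielson and I. Kannan, Quantum advantage for sensing properties of classical fields, arXiv:2602.17591.

[10] A. A. Baiju et al., Quantum advantage in learning single mode bosonic channels, arXiv:2609.30374.

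[11] M. Tomamichel, *Quantum Information Processing with Finite Resources* (Springer, 2016).

[12] A. Eickbusch et al., Fast universal control of an oscillator with weak dispersive coupling to a qubit, Nat. Phys. **18**, 1464 (2022).

[13] W. E. Bishop and B. M. Yu, Deterministic symmetric positive semidefinite matrix completion, Adv. Neural Inf. Process. Syst. **27** (2014).

[14] C. H. Baldwin, I. H. Deutsch and A. Kalev, Strictly-complete measurements for bounded-rank quantum-state tomography, Phys. Rev. A **93**, 052105 (2016).

[15] P. Grohs and M. Rathmair, Stable Gabor phase retrieval and spectral clustering, Commun. Pure Appl. Math. **72**, 981 (2019).

[16] M. Kliesch, R. Kueng, J. Eisert and D. Gross, Guaranteed recovery of quantum processes from few measurements, Quantum **3**, 171 (2019).

[17] D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms, J. ACM **51**, 385 (2004).

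[18] B. Hendrickson, Conditions for unique graph realizations, SIAM J. Comput. **21**, 65 (1992).

[19] T. Ransford, *Potential Theory in the Complex Plane* (Cambridge University Press, 1995), Section 4.3.

[20] R. Ahlswede and A. Winter, Strong converse for identification via quantum channels, IEEE Trans. Inf. Theory **48**, 569 (2002).

[21] G. Aubrun and S. J. Szarek, *Alice and Bob Meet Banach* (American Mathematical Society, 2017), Chapter 6.
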